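# A short derivation of the *A*-criterion for partially replicated block designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: For a block design in which every treatment occurs once or twice, Bailey and Mukerjee (2026) expressed the *A*-criterion through the subdesign of twice replicated treatments. We give a simpler proof of their theorem, with no added assumption. A double count reduces the problem to one replication-weighted sum of variances, and this sum is found by subtracting two traces. The variance of a comparison between a singly and a twice replicated treatment is never computed. The argument also covers unequal block sizes. Short proofs of their lower bounds on the *A*- and *MV*-criteria are included.

*Key words*: *A*-criterion, double counting, dual design, *MV*-criterion, partial replication.

## 1. Introduction

We consider block designs in which some treatments receive two plots and the others only one, as happens in variety trials when seed is scarce. Such designs are compared through the average variance (*A*-criterion) or the largest variance (*MV*-criterion) of the estimated treatment differences. The central result of Bailey and Mukerjee (2026), their Theorem 1, gives the *A*-criterion in terms of the subdesign of twice replicated treatments. This subdesign may be non-binary and may have unequal block sizes. Their measure of *A*-efficiency rests on that theorem.

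Their proof, the only earlier one known to us, begins with an explicit variance formula for each type of treatment pair. These formulae come from Mukerjee (2025), following Herzberg and Jarrett (2007) and Haines (2021). The totals for the different types are evaluated separately, two of them by expanding double sums of matrices. Those two totals contain the same quadratic form with opposite signs, and it cancels at the last step.

The proof below does not separate these two totals. Their sum is half of a replication-weighted sum of variances, and the replication numbers are exactly the weights that occur in the normal equations. Hence this sum can be read off from those equations. The formula for mixed pairs and both matrix expansions become unnecessary, and the quadratic form never arises.

Two of our ingredients have precedents. Proposition 1 is a familiar fact about augmented designs; see Federer (1961) and Mukerjee (2025, Proposition 1). Lemma 1 is a statistical form of a sum rule for electrical networks, as Remark 1 explains. Both are proved here in a few lines. What we add is the double count which turns them into the theorem.

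Section 2 gives the setup and Section 3 proves the theorem. Section 4, which is not needed for that proof, recovers the lower bounds on the two criteria. Section 5 notes the extension to unequal block sizes.

## 2. Setup, notation and a preliminary result

Let $d_0$ be a connected design with $b$ blocks of size $k$. Its $v=u+w$ treatments form a set $U$ of $u\ge1$ treatments with replication $r_i=2$ and a set $W$ of $w$ treatments with replication $r_i=1$. Thus $bk=2u+w$. Let block $j$ contain $s_j$ treatments from $W$, and put $S=\operatorname{diag}(s_1,\dots,s_b)$.

Deleting the plots of $W$ leaves the subdesign $d$, with $u\times b$ incidence matrix $N=(n_{ij})$. A treatment in $W$ cannot link two blocks, so $d$ is connected and meets every block. The information matrices of $d$ for treatments and for blocks are

$$C=2I_u-N(kI_b-S)^{-1}N^T,\qquad \tilde C=kI_b-S-\tfrac12N^TN. \tag{1}$$

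The second is also the intrablock matrix of the dual of $d$. Both matrices, and their Moore–Penrose inverses $C^+$ and $\tilde C^+$, are nonnegative definite with zero row sums. We write $\tilde C^+_{jl}$ for the entries of $\tilde C^+$.

A plot with treatment $i$ in block $j$ has expected yield $\tau_i+\beta_j$. Yields are uncorrelated with variance $\sigma^2$, and all variances below are in units of $\sigma^2$. For any least squares solution $(\hat\tau,\hat\beta)$ in $d_0$, the best linear unbiased estimators (BLUEs) of treatment and block differences have variances

$$V_{xi}=\operatorname{var}(\hat\tau_i-\hat\tau_x),\qquad \tilde V_{jl}=\operatorname{var}(\hat\beta_l-\hat\beta_j).$$

In particular, $V_{xx}=\tilde V_{jj}=0$. Let $A(d_0)$ and $MV(d_0)$ be the sum and the maximum of $V_{xi}$ over the $v(v-1)/2$ unordered pairs of distinct treatments.

**Proposition 1.** (a) *If $x\in W$ lies in block $j$ and has yield $Y_x$, then $\hat\tau_x+\hat\beta_j=Y_x$.*

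(b) *The BLUEs of block differences, and of treatment differences within $U$, are those calculated from $d$ alone.*

*Proof.* For $x\in W$, the parameter $\tau_x$ enters the sum of squares only through $(Y_x-\tau_x-\beta_j)^2$. Minimizing over $\tau_x$ makes this term zero, whatever the other parameters are. What remains to be minimized is the sum of squares for $d$. □

By the standard analysis of a connected block design (see, e.g., Dey, 2010), the BLUE from $d$ of a contrast with coefficient vector $z$ has variance $z^TC^+z$ for treatments and $z^T\tilde C^+z$ for blocks. As the row sums vanish, part (b) gives the usual formulae

$$\sum_{\{i,i'\}\subseteq U}V_{ii'}=u\operatorname{tr}(C^+),\qquad \sum_{l=1}^b\tilde V_{jl}=\operatorname{tr}(\tilde C^+)+b\,\tilde C^+_{jj}. \tag{2}$$

## 3. Derivation of the *A*-criterion

In this section, sums over $i$ run over all $v$ treatments.

**Lemma 1.** *For every treatment $x$,*

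$$\sum_i r_iV_{xi}=v-b-1+k\sum_{l=1}^b\operatorname{var}(\hat\tau_x+\hat\beta_l).$$

*Proof.* Take $\tau_i-\tau_x$ $(i\ne x)$ and $\tau_x+\beta_l$ $(1\le l\le b)$ as the parameters, which amounts to setting $\tau_x=0$. By connectedness the model now has full rank. So the matrix of the normal equations and the covariance matrix of the estimators are inverse to each other:

$$\begin{pmatrix}R&L\\ L^T&kI_b\end{pmatrix}\begin{pmatrix}P&Q\\ Q^T&H\end{pmatrix}=\begin{pmatrix}I_{v-1}&0\\0&I_b\end{pmatrix}.$$

Here $R=\operatorname{diag}(r_i:i\neq x)$, and $L$ is the incidence matrix of $d_0$ without row $x$. In the covariance matrix, $P_{ii}=V_{xi}$ and $H_{ll}=\operatorname{var}(\hat\tau_x+\hat\beta_l)$. Taking traces of the two diagonal blocks,

$$\operatorname{tr}(RP)+\operatorname{tr}(LQ^T)=v-1,\qquad \operatorname{tr}(L^TQ)+k\operatorname{tr}(H)=b.$$

Since $\operatorname{tr}(LQ^T)=\operatorname{tr}(L^TQ)$, subtraction gives the result. □

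**Theorem 1** (Bailey and Mukerjee, 2026, Theorem 1). *Every design $d_0$ as in Section 2 satisfies*

$$A(d_0)=\tfrac12w(3u+2w-b-1)+u\operatorname{tr}(C^+)+\tfrac12k\{w\operatorname{tr}(\tilde C^+)+b\operatorname{tr}(\tilde C^+S)\}.$$

*Proof.* The sum $\sum_{x\in W}\sum_ir_iV_{xi}$ counts every pair that meets $W$ exactly twice: a pair within $W$ occurs in both orders with weight one, and a mixed pair occurs once with weight two. The other pairs lie within $U$, so by (2),

$$A(d_0)=u\operatorname{tr}(C^+)+\tfrac12\sum_{x\in W}\sum_ir_iV_{xi}. \tag{3}$$

Let $x\in W$ lie in block $j$. By Proposition 1, $\hat\tau_x+\hat\beta_l=Y_x+(\hat\beta_l-\hat\beta_j)$, and the bracketed term involves only yields from $d$. Hence $\operatorname{var}(\hat\tau_x+\hat\beta_l)=1+\tilde V_{jl}$. Lemma 1 and (2) now give

$$\sum_ir_iV_{xi}=(v+bk-b-1)+k\{\operatorname{tr}(\tilde C^+)+b\,\tilde C^+_{jj}\}.$$

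Substitute this in (3), where block $j$ supplies $s_j$ of the $w$ treatments $x$. The theorem follows because $v+bk=3u+2w$ and $\sum_js_j\tilde C^+_{jj}=\operatorname{tr}(\tilde C^+S)$. □

**Remark 1.** The variances in Lemma 1 are effective resistances in the treatment–block incidence graph; cf. Bailey and Cameron (2013, Subsection 6.2). In that language, the lemma also follows from the local sum rules of Chen and Zhang (2008), on adding the rules at the treatment vertices other than $x$ and subtracting those at the block vertices. Taking the trace of a matrix times its inverse is a standard way to prove the related theorem of Foster (1949). None of these results is used above.

## 4. Lower bounds on the *A*- and *MV*-criteria

For completeness, we prove the bound (9) and Theorem 2 of Bailey and Mukerjee (2026). The use of the Cauchy–Schwarz inequality, the averaging in (b) and the argument for (c) are theirs. The saving here is more modest: one inequality for vectors replaces their matrix trace lemma.

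Let $MV_{\min}$ be the least value of the *MV*-criterion among designs for $b$ treatments in $u$ blocks of size two. Connectedness gives $u\ge b-1$. So the condition in (a) below excludes only $(u,b)=(1,2)$, where the bound is undefined.

**Theorem 2** (Bailey and Mukerjee, 2026). (a) *If $2u>b$, then*

$$A(d_0)\ge\tfrac12w(3u+2w-b-1)+\frac{u(u-1)^2}{2u-b}+\frac{kw(b-1)^2}{u}.$$

(b) *If $b\ge2$ and $k\ge 2u/(b-1)$, then $MV(d_0)\ge2+2(b-1)/u$.*

(c) *If $b\ge2$ and $k\ge 2(u+1)-b$, then $MV(d_0)\ge2+MV_{\min}$.*

*Proof.* The block sizes $m_j=k-s_j$ of $d$ are positive and add up to $2u$. From (1) and $n_{ij}^2\ge n_{ij}$, we have $\tilde C_{jj}\le m_j/2$ and $\operatorname{tr}(C)\le2u-b$. Any $b$-vector $z$ with zero sum lies in the column space of $\tilde C$, so the Cauchy–Schwarz inequality gives

$$(z^T\tilde Cz)(z^T\tilde C^+z)\ge(z^Tz)^2. \tag{4}$$

Write $e_1,\dots,e_b$ for the unit vectors of order $b$, and $1_b$ for their sum.

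(a) Taking $z=e_j-b^{-1}1_b$ in (4) yields $\tilde C^+_{jj}\ge2(1-1/b)^2/m_j$. Also $w+bs_j=2v-bm_j$ and $\sum_j1/m_j\ge b^2/(2u)$. Therefore the expression in braces in Theorem 1 is

$$\sum_j(w+bs_j)\tilde C^+_{jj}\ \ge\ 2\Big(1-\frac1b\Big)^2\Big(2v\sum_j\frac1{m_j}-b^2\Big)\ \ge\ \frac{2w(b-1)^2}{u}.$$

Since $C$ has $u-1$ positive eigenvalues, $\operatorname{tr}(C)\operatorname{tr}(C^+)\ge(u-1)^2$. Hence $\operatorname{tr}(C^+)\ge(u-1)^2/(2u-b)$, and (a) follows from Theorem 1.

(b) Let $G=\{j:s_j\ge1\}$ and $g=|G|$. By Proposition 1, treatments $x,y\in W$ in distinct blocks $j,l$ satisfy $\hat\tau_x-\hat\tau_y=Y_x-Y_y+(\hat\beta_l-\hat\beta_j)$. The three terms are uncorrelated, so

$$MV(d_0)\ge2+\tilde V_{jl}\qquad(j,l\in G,\ j\ne l). \tag{5}$$

The hypothesis says that $w\ge k$. As every $s_j<k$, this forces $g\ge2$. The mean of $(e_j-e_l)^T\tilde C(e_j-e_l)$ over pairs of distinct members of $G$ is

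$$\frac{2}{g(g-1)}\Big(g\sum_{j\in G}\tilde C_{jj}-\sum_{j,l\in G}\tilde C_{jl}\Big)\le\frac{gk-w}{g-1}=k-\frac{w-k}{g-1}\le k-\frac{w-k}{b-1}=\frac{2u}{b-1},$$

where the subtracted sum is nonnegative because $\tilde C$ is nonnegative definite. For a pair whose value is at most the mean, (4) with $z=e_j-e_l$ gives $\tilde V_{jl}\ge2(b-1)/u$. Now apply (5).

(c) Here $m_j\le2u-(b-1)<k$ for each $j$, so $G$ contains every block. The largest $\tilde V_{jl}$ is the *MV*-criterion of the dual of $d$, which has $b$ treatments in $u$ blocks of size two. It is thus at least $MV_{\min}$, and (5) applies again. □

## 5. Concluding remarks

Bailey and Mukerjee (2026, Section 10) anticipated that their Theorem 1 would extend to full designs with unequal block sizes $k_1,\dots,k_b$. The proof in Section 3 gives this extension at once. Replace $kI_b$ by $\operatorname{diag}(k_1,\dots,k_b)$ in (1) and in the proof of Lemma 1. The last term of that lemma becomes $\sum_lk_l\operatorname{var}(\hat\tau_x+\hat\beta_l)$, while Proposition 1, (2) and (3) are unchanged. Since $\sum_lk_l=2u+w$, we obtain

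$$A(d_0)=\tfrac12w(3u+2w-b-1)+u\operatorname{tr}(C^+)+\tfrac12\sum_{j=1}^b\sum_{l=1}^bs_jk_l\,(e_j-e_l)^T\tilde C^+(e_j-e_l).$$

The proof also shows why replication two is special. Lemma 1 holds for arbitrary replication numbers, but the double count (3) gives mixed pairs the same weight as pairs within $W$ only when each treatment in $U$ occurs exactly twice.
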